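# The Integer Inverse Shortest Path Problem under $l_\infty$ Norm on Complete Routing Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the integer inverse shortest path problem under the $l_\infty$ norm on complete routing tables (IISP$_\infty$). One path is prescribed for every pair of nodes of an $n$-node graph. The task is to find positive integer edge weights, with the largest weight as small as possible, under which every prescribed path is the unique shortest one. The published bounds on the approximation ratio for prescribed paths are $O(n)$ and $9/8$. For complete tables, in directed and in undirected graphs, we give a randomized $O(n^{1/4}\log^2 n)$-approximation algorithm. We prove that the integrality gap of the linear relaxation is $n^{1/4}$ up to polylogarithmic factors. We also prove that no randomized polynomial-time algorithm has ratio $n^{1/4-\varepsilon}$, unless the length of a shortest lattice vector can be approximated within some polynomial factor in randomized polynomial time. Under the weaker assumption NP $\not\subseteq$ BPP, a ratio $n^{\kappa}$ is excluded for some constant $\kappa>0$. The lower bounds rest on a graph whose shortest path lengths, known only up to an error of almost $n^{1/4}$, reveal whether a common scale factor is nearly an integer. This graph also answers a question of Bodwin et al. on the edge discrepancy of shortest paths.

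**Keywords:** Inverse shortest path problem; Routing table; $l_\infty$ norm; Integrality gap; Discrepancy; Shortest vector problem.

## 1 Introduction

The inverse shortest path problem **(ISP)** of Burton and Toint [1] asks for edge weights, close to given ones, under which prescribed paths become shortest. Let $G=(V,E)$ be a simple graph with $n$ nodes. For a vector $w$ and a walk $P$, write $w(P)$ for the sum of $w$ along $P$.

Zhang et al. [2] studied a restricted inverse optimal value version under the weighted $l_\infty$ norm. There, one root–leaf path of a tree must become shortest and take a given length. They solved this problem in $O(n\log n)$ time, and proposed to treat wider graph classes and several prescribed paths. Both extensions matter in network applications, because an operator fixes a route for every pair of nodes. With real weights the extended problem is still a linear program. However, protocols such as OSPF accept only integer weights of bounded size, and a route is enforced only if it is the unique shortest path.

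A **complete routing table**, or **table**, specifies a simple $s$–$t$ path $P_{st}$ whenever $t$ is reachable from $s$. These paths are called **routes**. The route $P_{ss}$ is trivial, and in an undirected graph $P_{ts}$ is the reverse of $P_{st}$. Our problem has the following model.

$$
\begin{aligned}
\min\quad & \max_{e\in E} w(e)\\
\textbf{(IISP}_\infty\textbf{)}\qquad \text{s.t.}\quad & w(Q)\ge w(P_{st})+1 \quad\text{for all } s,t \text{ and all } s\text{–}t \text{ walks } Q\ne P_{st},\\
& w(e)\ge 1,\quad w(e)\in\mathbb Z,\quad e\in E.
\end{aligned}
$$

A real vector satisfying all constraints except possibly integrality is a **realization** of the table. Let OPT be the optimal value, and let LP be the optimal value over real realizations.

For arbitrary collections of paths, such problems were studied by Faragó et al. [3] and by Ben-Ameur and Gourdin [4]. Scaling and rounding a fractional solution gives the ratio $O(n)$ [4, 5]. Bley [5] proved that ratios below $9/8$ are NP-hard in directed graphs. Ahmadian et al. [6] obtained an additive error of one for node-disjoint commodities. The structure of realizable tables was investigated in [7, 8], and the worst-case size of the required weights in [9, 10]. We know of no published superconstant lower bound on the approximation ratio.

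A related line of work concerns rounding. Haverkort et al. [11] showed that rounding weights while preserving shortest paths and their approximate lengths is NP-hard. Bodwin et al. [12] proved that unique shortest paths in undirected graphs have worst-case hereditary discrepancy $n^{1/4}$, up to logarithmic factors. They asked whether the lower bound also holds for ordinary edge discrepancy, where every edge must be colored.

Our tight hardness result uses the standard worst-case assumption of lattice cryptography, see [13]. In the problem $g$-GapSVP$_p$, we are given a basis of a lattice of rank $d$ and a radius $r$. We must distinguish lattices having a nonzero vector of $l_p$ norm at most $r$ from lattices having none of norm at most $gr$.

**Assumption L.** There is no constant $C$ for which $d^C$-GapSVP$_2$ can be solved in randomized polynomial time.

**Theorem 1.** *The following statements hold for* (IISP$_\infty$), *both on directed and on undirected graphs.*

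1. *A randomized algorithm with expected polynomial running time either proves infeasibility or finds an integer realization of value $O(n^{1/4}\log^2 n)\cdot\mathrm{LP}$.*
2. *For infinitely many $n$ there are feasible instances with $\mathrm{OPT}\ge \mathrm{LP}\cdot n^{1/4}/(\log n)^{O(1)}$.*
3. *Under Assumption L, no randomized polynomial-time algorithm has ratio $n^{1/4-\varepsilon}$ for any fixed $\varepsilon>0$.*
4. *There is a constant $\kappa>0$ such that no randomized polynomial-time algorithm has ratio $n^\kappa$, unless* NP $\subseteq$ BPP.

*Statements 2–4 hold already for graphs with $O(n)$ edges.*

Statement 1 is a fairly direct application of partial coloring, in the spirit of [12, 14]. The main contribution is the set of lower bounds. They apply in particular to the more general problem of [5].

These bounds do not follow from hereditary discrepancy. A hereditary lower bound may freeze all inconvenient edges. An integer realization may instead move every edge by many units in order to cancel errors elsewhere. We therefore construct shortest paths whose incidence matrix has *almost all* of its singular values large.

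Section 2 presents the algorithm. Section 3 constructs the graph behind the lower bounds and answers the question of [12]. Section 4 turns this graph into routing tables and completes the proof of Theorem 1. Section 5 lists open questions.

## 2 Solving the problem (IISP$_\infty$) approximately

### 2.1 Definitions and feasibility

Consider a node $s$ and an edge traversed from $u$ to $v$, where $u$ is reachable from $s$. Call $(s,u,v)$ a **deviation** if $P_{su}$ followed by $uv$ is not the route $P_{sv}$.

**Lemma 1.** *A vector $w\ge1$ is a realization if and only if every deviation satisfies*

$$w(P_{su})+w(uv)-w(P_{sv})\ge1. \tag{1}$$

*Proof.* Necessity is part of the definition. Conversely, for an $s$–$t$ walk $Q$, the difference $w(Q)-w(P_{st})$ is the sum of the left side of (1) over the steps of $Q$. A step that is not a deviation contributes zero. If no step is a deviation, then $Q=P_{st}$ by induction. □

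Thus LP is the value of a linear program of polynomial size. If this program is feasible, then every subpath of a route is a route.

### 2.2 Rounding along all routes

We use the following theorem of Lovett and Meka [15].

**Partial coloring theorem.** *Let $v_j\in\mathbb R^k$, $\xi\in[-1,1]^k$ and $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le k/16$, and let $\eta>0$ be small. In expected time polynomial in the input size and $1/\eta$, one can find $\xi'\in[-1,1]^k$ such that $|\langle \xi'-\xi,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and $|\xi'_i|\ge1-\eta$ for at least $k/2$ indices $i$.*

**Lemma 2.** *There is an integer $K=O(n^{1/4}\log^2n)$ with the following property. Given a realizable table and a rational vector $x$, one can round each $x(e)$ to its floor or ceiling, in expected polynomial time, so that the length of every route changes by at most $K$.*

*Proof.* Write $x(e)=\lfloor x(e)\rfloor+(1+\xi_e)/2$ and put $\eta=1/(10n)$. Call an edge *live* if $|\xi_e|<1-\eta$. We change the live coordinates in phases.

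Suppose that there are $k$ live edges, and let $S$ be the set of their ends. Then $|S|\le\min\{n,2k\}$. If $|S|\ge64$, put

$$h=\lfloor\sqrt{|S|}/8\rfloor,\qquad \ell=3|S|\ln n/h=O(\sqrt n\log n).$$

Greedily choose at most $h$ *hubs* in $S$ that meet every route containing at least $\ell$ nodes of $S$. This is possible because each greedy choice meets at least a fraction $\ell/|S|$ of the remaining such routes, and $n^2e^{-h\ell/|S|}<1$.

Call a route *short* if it has at most $\ell$ live edges. A route without hubs is short. Every other route splits, at its first and last hubs, into a short route, a hub-to-hub route and another short route.

Apply partial coloring to the incidence vectors of routes, restricted to the live edges. Use $\lambda=0$ for the hub-to-hub routes, of which there are at most $h^2\le k/32$. Use $\lambda=4\sqrt{\ln(32n^2)}$ for the short routes. The hypothesis holds since $k/32+1/32\le k/16$. The number of live edges is at least halved, and each route changes by $O(\sqrt{\ell\log n})=O(n^{1/4}\log n)$.

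After $O(\log n)$ phases we have $|S|<64$. Rounding every $\xi_e$ to a nearest value in $\{-1,1\}$ then changes each route by $O(1)$. □

### 2.3 The algorithm

> **Algorithm 1.**
> **Require:** A graph and a table.
> **Ensure:** An integer realization, if one exists.
> 1. Minimize $\max_e w(e)$ subject to $w\ge1$ and (1). If this program is infeasible, report so and stop.
> 2. Let $w^*$ be an optimal solution, and set $x:=(2K+2)w^*$.
> 3. Return the rounding $w$ of $x$ given by Lemma 2.

**Theorem 2.** *On a feasible instance, Algorithm 1 returns an integer realization of value at most $(2K+3)\,\mathrm{LP}$.*

*Proof.* **Feasibility.** For $x$, the left side of (1) is at least $2K+2$. Rounding reduces it by at most $2K+1$. Also $w\ge1$, so Lemma 1 applies.

**Cost.** For every edge, $w(e)\le(2K+2)w^*(e)+1\le(2K+3)w^*(e)$. □

## 3 A graph whose shortest paths detect integers

### 3.1 The construction

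Let $L$ be a sufficiently large power of two, and put

$$T=(\log_2L)^3,\qquad q=2T,\qquad W=Lq^3.$$

For $0\le i<L$, let $\pi(i)$ be obtained by reversing the $\log_2L$ binary digits of $i$. Put $\epsilon_i=(2\pi(i)+1-L)/(2L)$.

The undirected graph $H$ has nodes $(j,h,x)$, with **layer** $j\in\{0,\dots,3L\}$, **height** $h\in\mathbb Z_W$ and **label** $x\in\{0,\dots,T-1\}$. For each **period** $i\in\{0,\dots,L-1\}$, each height and all labels, it has the following edges.

| Type | Tail | Head | Cost |
|---|---|---|---|
| 1 | $(3i,\,h,\,a)$ | $(3i+1,\,h+q^2a,\,b)$ | $q^4a^2+2q^3ab$ |
| 2 | $(3i+1,\,h,\,b)$ | $(3i+2,\,h+qb,\,c)$ | $q^2b^2+2qbc$ |
| 3 | $(3i+2,\,h,\,c)$ | $(3i+3,\,h+c,\,a')$ | $(c-\epsilon_i)^2+2q^2ca'$ |

The graph is connected and has $m=3LWT^2$ edges. For a path with increasing layers, its **rise** is the integer sum of its height increments. The rise lies in $[0,W)$, so it is determined by the ends of the path.

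For a height $h$, labels $a,b$ and an integer $0\le y<(T-1)L$, define the **test path** $P(h,a,b,y)$ as follows. It starts at $(0,h,a)$ and visits each layer once. Its label is $a$ in the layers $3i$, including the last layer, and $b$ in the layers $3i+1$. In layer $3i+2$ its label is

$$c_i(y)=\left\lfloor \frac{y+\pi(i)}{L}\right\rfloor .$$

There are $WT^2(T-1)L\le mT/3$ test paths.

The shifts $\epsilon_i$ follow the consistent digital segments of Christ et al. [16] and the construction of Bodwin and Hoppenworth [17]. Splitting the slope $q^2a+qb+c$ into digits is inspired by the lower bounds for parametric shortest paths [18, 19]. The point of the cyclic arrangement is that each edge sees only two of the three digits. Test paths sharing an edge therefore separate quickly.

**Lemma 3.** *A test path has strictly smaller cost than every other path with $3L$ edges and the same ends.*

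*Proof.* Fix $P(h,a,b,y)$, and put $\mu=y/L$, $\nu=qb+\mu$ and $\lambda=q^2a+\nu$. Let $Q$ be a path with $3L$ edges and the same ends. Denote its labels in the layers $3i,3i+1,3i+2$ by $a_i,b_i,c_i$. Put $\alpha_i=a_i-a$ and $\beta_i=b_i-b$, so that $\alpha_0=\alpha_L=0$. Completing squares gives

$$
\begin{aligned}
\mathrm{cost}(Q)-2\lambda\,\mathrm{rise}(Q)=\mathrm{const}
&+\sum_{i=1}^{L-1}q^2\alpha_i\big(q^2\alpha_i+2(qb_i+c_{i-1}-\nu)\big)\\
&+\sum_{i=0}^{L-1}q\beta_i\big(q\beta_i+2(c_i-\mu)\big)
+\sum_{i=0}^{L-1}(c_i-\mu-\epsilon_i)^2 .
\end{aligned}
$$

Neither the constant nor the rise depends on $Q$.

Both $qb_i+c_{i-1}$ and $\nu$ lie in $[0,q^2/2)$. Hence a term of the first sum is positive unless $\alpha_i=0$. Both $c_i$ and $\mu$ lie in $[0,q/2)$. Hence a term of the second sum is positive unless $\beta_i=0$. Finally, $\mu+\epsilon_i+\frac12=(y+\pi(i)+\frac12)/L$, so $c_i(y)$ is the unique integer nearest to $\mu+\epsilon_i$. Thus the test path is the unique minimizer. □

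### 3.2 The overlap of the test paths

Let $\Gamma_{ef}$ be the number of test paths containing both edges $e$ and $f$. Then $\delta^{\mathsf T}\Gamma\delta=\sum_P\delta(P)^2$ for every edge vector $\delta$, where $P$ ranges over the test paths.

**Lemma 4.** *If the tails of $e$ and $f$ lie in layers $j<j'$, then $\Gamma_{ef}\le20L/(j'-j)$.*

*Proof.* Let $e$ and $f$ belong to the periods $i$ and $i+r$, and consider a test path containing both.

We first show that $a$ and $b$ are determined. If the edges have different types, their labels display both $a$ and $b$. If they have the same type, then $r\ge1$, and the rise between their tails is

$$r(q^2a+qb)+F(y),\qquad\text{where } F(y)=\sum_{k=i}^{i+r-1}c_k(y).$$

Since $0\le F(y)/r<q$ and $b<q$, this number determines $a$ and $b$. In either case the rise between the tails then determines $F(y)$. The starting height is determined by $a,b,y$ and $e$. It remains to count the possible values of $y$.

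If $r=0$, one of the edges displays $c_i(y)$. This leaves at most $L$ values of $y$, and $j'-j\le2$.

If $r\ge1$, choose a power of two $g$ with $r/2<g\le r$. The indices $i,\dots,i+r-1$ take all residues modulo $g$. Their bit reversals therefore meet each of the $g$ consecutive intervals of length $L/g$ that partition $[0,L)$. The function $F$ is nondecreasing, and $F(y)>F(y-1)$ whenever $y\equiv-\pi(k)\pmod L$ for one of these indices $k$. Any $2L/g$ consecutive integers contain such a $y$. So $F$ takes each value at most $2L/g<4L/r$ times. Since $j'-j\le3r+2\le5r$, the lemma follows. □

**Lemma 5.** *The matrix $\Gamma$ has only $O(m/\log^2L)$ eigenvalues smaller than $TL/2$.*

*Proof.* Put $D=TL$. An edge of type 1 has $\Gamma_{ee}=D-L$. An edge of type 2 or 3 has $\Gamma_{ee}\le D$, with equality when its label $c$ satisfies $1\le c\le T-2$. Hence

$$\sum_e(\Gamma_{ee}-D)^2\le mL^2+2mD^2/T\le3mD^2/T.$$

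Distinct edges with tails in the same layer have $\Gamma_{ef}=0$. For fixed $e$, the entries $\Gamma_{ef}$ with the tail of $f$ in a given layer sum to $\Gamma_{ee}\le D$. By Lemma 4,

$$\sum_{f\ne e}\Gamma_{ef}^2\le 2\sum_{k=1}^{3L}\frac{20L}{k}\,D=O\!\left(\frac{D^2\log L}{T}\right).$$

So the squared Frobenius norm of $\Gamma-DI$ is $O(mD^2/\log^2L)$. Each eigenvalue below $D/2$ contributes at least $D^2/4$ to it. □

### 3.3 Detecting integers

Let $\mathcal S$ consist of all test paths and all single edges of $H$. Then $|V(H)|$, $m$ and $|\mathcal S|$ are all at most $L^2(\log L)^{O(1)}$. Lemma 5 is a trace estimate of the kind used in [20]. We combine it with a counting form of the volume argument for linear discrepancy [21].

**Theorem 3.** *In time polynomial in $L$ one can sample positive integer weights $w_0\le L^{O(1)}$ on $H$ such that, with probability at least $9/10$, the following statements hold.*

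1. *All shortest paths of $(H,w_0)$ are unique, and all members of $\mathcal S$ are shortest paths.*
2. *If $x\in\mathbb Z^{E(H)}$ and $\theta\in\mathbb R$ satisfy*
$$|x(P)-\theta\, w_0(P)|\le\sqrt L/200\qquad\text{for all }P\in\mathcal S, \tag{2}$$
*then the distance from $\theta$ to $\mathbb Z$ is less than $1/10$.*

*Proof.* (1) Multiply the costs by $4L^2$ to make them integers. Then add to each of them the same integer, namely one plus $3L$ times their maximum. Call the resulting weights $w_1$. Under $w_1$, a path with $k\le3L$ edges is shorter than every path with more than $k$ edges. By Lemma 3, every member of $\mathcal S$ is a unique shortest path.

Put $w_0=2m^5w_1+\rho$, where the values $\rho(e)$ are independent and uniform in $\{0,\dots,2m^4-1\}$. Every $w_0$-shortest path is $w_1$-shortest. The isolation lemma [22] states that a nonempty family of subsets of an $m$-set, under independent weights uniform on $M$ consecutive integers, has a unique lightest member with probability at least $1-m/M$. Apply it to the $w_1$-shortest paths of each of the at most $m^2$ pairs of nodes. Statement 1 fails with probability at most $1/(2m)$.

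(2) Put $\sigma=1/200$. Let $Z$ be the span of the eigenvectors of $\Gamma$ with eigenvalues below $TL/2$. Fix a $\sigma\sqrt m$-net $\mathcal N$ of the Euclidean ball of radius $\sigma\sqrt{Lm}$ in $Z$. By Lemma 5 we may take

$$|\mathcal N|\le(1+2\sqrt L)^{\dim Z}=e^{O(m/\log L)}.$$

Fix also a grid $\mathcal T\subset[1/10,9/10]$ of $L^{O(1)}$ points, so fine that its spacing times the largest possible entry of $w_0$ is at most $\sigma$. Neither set depends on $\rho$.

Suppose that $x,\theta$ violate statement 2. Subtracting an integer multiple of $w_0$ from $x$, we may assume that $\theta\in[1/10,9/10]$. Write $\delta=x-\theta w_0=\delta'+\delta''$ with $\delta'\in Z$ and $\delta''\perp Z$. Condition (2) for single edges gives $\|\delta'\|_2\le\sigma\sqrt{Lm}$. For test paths it gives

$$\frac{TL}{2}\|\delta''\|_2^2\le\delta^{\mathsf T}\Gamma\delta\le\frac{mT}{3}\,\sigma^2L,$$

so $\|\delta''\|_2\le\sigma\sqrt m$. Consequently some $z\in\mathcal N$ and $\theta'\in\mathcal T$ satisfy

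$$\operatorname{dist}_2(\theta'w_0+z,\ \mathbb Z^m)\le3\sigma\sqrt m<\sqrt m/40. \tag{3}$$

We bound the probability of (3) for fixed $z$ and $\theta'$. Condition on all binary digits of $\rho$ except the last digit of each entry. The coordinates of $\theta'w_0+z$ are then independent. Each takes two equally likely values that differ by $\theta'$, and at least one of these values has distance at least $1/20$ from $\mathbb Z$.

By Hoeffding's inequality, with probability at least $1-e^{-m/8}$, at least $m/4$ coordinates are that far from $\mathbb Z$. In this event (3) is false. Hence statement 2 fails with probability at most $|\mathcal N||\mathcal T|e^{-m/8}$, which tends to zero as $L$ grows. □

Taking $\theta=1/2$ shows that Lemma 2 is optimal up to polylogarithmic factors, even if arbitrary integers may replace floors and ceilings. It also answers the question of [12].

**Corollary 1.** *For infinitely many $n$ there is an $n$-node undirected weighted graph with unique shortest paths such that every coloring $\chi:E\to\{-1,1\}$ has $|\chi(P)|\ge n^{1/4}/(\log n)^{O(1)}$ on some shortest path $P$.*

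*Proof.* Take $w_0$ satisfying Theorem 3. Subdivide each edge of even weight once, at a generic point, so that shortest paths remain unique. For an edge $e$ of $H$, let $\chi(e)$ be the sum of the colors of its one or two pieces. Then $x=(w_0+\chi)/2$ is integral. Theorem 3 with $\theta=1/2$ gives $|\chi(P)|>\sqrt L/100$ for some $P\in\mathcal S$. □

## 4 The integrality gap and the hardness of approximation

### 4.1 Encoding inequalities in a table

A reduction has to prescribe a route for every pair of nodes without knowing the intended weights. The next lemma makes this possible. As in [11], long auxiliary edges keep the different parts from interfering.

**Lemma 6.** *Suppose that we are given disjoint connected undirected graphs, called blocks, each with a realizable table. Suppose also that we are given a nonempty list of inequalities*

$$w(P_1)+\dots+w(P_k)<w(Q_1)+\dots+w(Q_{k'}),\qquad k,k'\ge1, \tag{4}$$

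*whose terms are nontrivial routes of blocks, possibly repeated. Let the blocks have $n_0$ nodes and the list have $n_1$ terms in total. In polynomial time one can add $O(n_1)$ nodes and $O(n_0+n_1)$ edges, and define a table on the resulting graph, with the following properties.*

1. *Every realization of the new table satisfies all inequalities (4).*
2. *Suppose that $w$ realizes the tables of the blocks, that every term has length at least $2$, and that each inequality holds with slack at least $k+k'+1$. If all edge weights, route lengths and right sides are at most $\Delta$, then the new table has a realization of value at most $10\Delta$. This realization is integral if $w$ is.*

*Proof.* **Reduction to comparisons.** For each inequality add two blocks, namely paths with edges $e_1,\dots,e_k$ and $f_1,\dots,f_{k'}$. Replace (4) by

$$w(P_i)<w(e_i),\qquad w(e_1\cdots e_k)<w(f_1\cdots f_{k'}),\qquad w(f_j)<w(Q_j).$$

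These comparisons imply (4). Under the hypothesis of statement 2, the values $w(e_i)=w(P_i)+1$ and $w(f_j)=w(Q_j)-1$ satisfy each of them with slack at least one. The new routes have length at most $\Delta$. It therefore suffices to encode comparisons $w(P)<w(Q)$ between routes of different blocks.

**The table.** Let $P$ have ends $s_1,s_2$, and let $Q$ have ends $t_1,t_2$. Add a new block consisting of one edge $g=p_1p_2$. Add the four *connectors* $s_ip_i$ and $t_ip_i$, $i=1,2$. After doing this for every comparison, add a node $o$ adjacent to all other nodes. Define the routes as follows.

- Inside a block, keep its table. From $o$, use the direct edges.
- Between two blocks not joined by connectors, use the two edges through $o$.
- From a node $v$ in the block of $P$ to $p_i$, use $P_{vs_i}$ and then $s_ip_i$.
- From a node $v$ in the block of $Q$ to $p_i$, put $j=3-i$. If $t_j$ lies on $P_{vt_i}$, use $P_{vt_j}$, then $t_jp_j$, then $g$. Otherwise use $P_{vt_i}$ and then $t_ip_i$.

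**Statement 1.** The routes from $s_2$ to $p_1$ and from $s_1$ to $p_2$ give

$$w(P)+w(s_1p_1)<w(s_2p_2)+w(g),\qquad w(P)+w(s_2p_2)<w(s_1p_1)+w(g).$$

Adding them yields $w(P)<w(g)$. In the same way, the routes from $t_2$ to $p_1$ and from $t_1$ to $p_2$ yield $w(g)<w(Q)$.

**Statement 2.** Let $w'=2w$ on the edges weighted so far, and let $w'(g)=w'(Q)-1$. Then $w'(g)\ge w'(P)+1$. Give the connectors weight $10\Delta$ and the edges at $o$ weight $8\Delta$.

A route inside a block has length at most $2\Delta$, and a route with a connector has length at most $14\Delta$. Passing through $o$ costs at least $16\Delta$, and two connectors cost $20\Delta$. These bounds verify the first two rules. They also show that, for the last two rules, only walks that avoid $o$ and use exactly one connector can compete. For a fixed connector, the walk following the routes of the two blocks beats all others by at least one. So only two candidates remain in each case.

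For the third rule, the triangle inequality gives

$$w'(P_{vs_{3-i}})+w'(g)\ge w'(P_{vs_i})+1.$$

For the fourth rule, the candidate through the connector $t_jp_j$ exceeds the candidate through $t_ip_i$ by

$$\big[w'(P_{vt_j})+w'(Q)-w'(P_{vt_i})\big]-1.$$

The bracket is zero if $t_j$ lies on $P_{vt_i}$. Otherwise it is at least two, because $w'$ is twice a realization on this block. In both cases the prescribed candidate wins by at least one. □

### 4.2 From polyhedra to tables

**Theorem 4.** *Let an integer system $Az\le b$ and a positive integer $R$ be given, of total bit size $s$. Let $\gamma$ be an integer exceeding a suitable absolute constant. In randomized time polynomial in $s$ and $\gamma$, one can construct a number $\Theta$ and an undirected instance of* (IISP$_\infty$) *with*

$$n\le s\,\gamma^4(\log\gamma)^{O(1)}$$

*nodes and $O(n)$ edges such that, with probability at least $9/10$, the following statements hold.*

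1. *If $Az\le b$ has a real solution with $\|z\|_\infty\le R$, then $\mathrm{LP}\le\Theta$. If it has such an integer solution, then $\mathrm{OPT}\le\Theta$.*
2. *If $\mathrm{OPT}\le\gamma\Theta$, then $Az\le kb$ has an integer solution for some integer $k$ with $1\le k\le\gamma^2$.*

*Proof.* **A normal form.** Consider the system $Az\le x_1b$, and substitute $z=z^+-z^-$. Move terms so that all coefficients are nonnegative, and add $x_1$ to both sides of each row. Introduce variables for repeated doublings and for partial sums, and write each defining equation as two inequalities.

We obtain a homogeneous system $(*)$ with $O(s)$ variables $x_j$ and $O(s)$ inequalities. Each side of an inequality is a sum of one or two variables. An integer solution of $(*)$ gives an integer solution of $Az\le x_1b$. Conversely, a solution of $Az\le b$ with $\|z\|_\infty\le R$ gives a solution of $(*)$ with $x_1=1$, by setting all entries of $z^-$ to $R+1$. This solution satisfies $1\le x_j\le R'$ for a computable $R'=2^{O(s)}$, and it is integral if $z$ is.

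**Parameters.** Take $H$, $w_0$ and $\mathcal S$ from Theorem 3, and assume that its conclusions hold. Let $t=O(\log L)$ be such that $2^t$ exceeds the length of every simple path under every possible $w_0$. In particular, $2^t>3L$. Put

$$u=t+5,\qquad t'=t+\lceil\log_2R'\rceil+2,\qquad \Theta=20\cdot2^{t'}u.$$

Choose $L=O(\gamma^2\log^4\gamma)$ so large that

$$20\gamma u(t+1)\le\sqrt L/200. \tag{5}$$

**The instance.** For each variable $x_j$, take a copy $H_j$ of $H$ with its table of $w_0$-shortest paths. Take also single-edge blocks with weights denoted by $X_{j,0},\dots,X_{j,t}$. Finally, take single-edge blocks with weights $Y_0,\dots,Y_{t'}$, and write $U=Y_0$.

Let $F\approx F'$ stand for the two inequalities $F<F'+U$ and $F'<F+U$. Apply Lemma 6 to the following list, where integer multiples are written as repeated terms.

- **(a)** $2X_{j,i}\approx X_{j,i+1}$ for all $j$ and all $i<t$.
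- **(b)** $w(P^j)\approx\sum_{i\in I(P)}X_{j,i}$ for all $j$ and all $P\in\mathcal S$. Here $P^j$ is the copy of $P$ in $H_j$, and $w_0(P)=\sum_{i\in I(P)}2^i$ is the binary expansion.
- **(c)** $\sum X_{j,t}<\sum X_{j',t}+U$ for each inequality $\sum x_j\le\sum x_{j'}$ of $(*)$.
- **(d)** $2Y_i<Y_{i+1}$ for all $i<t'$, together with $Y_t<X_{1,t}$ and $X_{1,0}<3U$.

There are $O(s|\mathcal S|t)$ terms, which gives the bound on $n$. Every edge of every $H_j$ occurs in (b) and so creates new nodes. Hence the graph has $O(n)$ edges.

**Statement 1.** Let $x$ be the solution of $(*)$ described above, and put $\theta_j=2ux_j$. Give $H_j$ the weights $\theta_jw_0$, which realize its table. Set

$$X_{j,i}=2^i\theta_j,\qquad Y_i=2^i(u+4)-4.$$

Then $U=u$, and every term is at least two. The inequalities in (a)–(c) have slack at least $u$, which exceeds their number of terms. The three kinds of inequalities in (d) have slack $4$, at least $4$, and $u$, which also suffices. All edge weights, route lengths and right sides are at most $\Delta=2^{t'+1}u$. Lemma 6 gives a realization of value at most $\Theta$, which is integral if $x$ is.

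**Statement 2.** Let $w$ be an integer realization of value at most $\gamma\Theta$. By (d) we have $Y_i\ge2^iU$ for all $i$, and therefore

$$1\le U\le20\gamma u.$$

Define $\theta_j=X_{j,t}/2^t$. Downward induction using (a) gives $|X_{j,i}-2^i\theta_j|\le U$ for all $i$. By (b) and (5),

$$|w(P^j)-\theta_jw_0(P)|\le(t+1)U\le\sqrt L/200\qquad(P\in\mathcal S).$$

By Theorem 3, each $\theta_j$ is within $1/10$ of an integer $x_j$.

Since $U/2^t\le1/2$, condition (c) gives $\sum x_j-\sum x_{j'}<\frac4{10}+\frac12<1$ for each inequality of $(*)$. The left side is an integer, so $x$ satisfies $(*)$ exactly.

Finally, (d) gives $\theta_1>Y_t/2^t\ge1$ and $\theta_1\le X_{1,0}+U<4U$. Hence $1\le x_1\le4U\le80\gamma u\le\gamma^2$, as $u=O(\log\gamma)$. We take $k=x_1$. □

### 4.3 From lattices to polyhedra

We first record a standard size reduction. It lets us measure approximation factors in terms of the rank.

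**Lemma 7.** *Let $p\in\{2,4\}$. In polynomial time, an instance of* GapSVP$_p$ *of rank $d$ can be either decided or replaced by an integer instance of bit size $d^{O(1)}$, with a constant factor loss in the gap.*

*Proof.* Let $B$ be the basis matrix. The form $\|Bz\|_p^p$ is a sum of $p$-th powers of linear forms, and these powers lie in a space of dimension at most $d^p$. By the constructive proof of Carathéodory's theorem, the form is a nonnegative combination of at most $d^p$ of them. Keep only the corresponding rows, and scale them by rational approximations of the $p$-th roots of the coefficients. Norms change by a factor of at most two, and we adjust $r$ accordingly. Now $\|v\|_p\le\|v\|_2\le d\|v\|_p$.

Compute an LLL-reduced basis [23]. It is size-reduced, and its Gram–Schmidt vectors satisfy $\|b^*_{i+1}\|_2^2\ge\|b^*_i\|_2^2/2$. Discard the last basis vector as long as its Gram–Schmidt norm exceeds $dr$. No lattice vector of $l_p$ norm at most $r$ is lost. If no basis vector remains, or if $\|b_1\|_2\le r$, the instance is decided.

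Otherwise all remaining Gram–Schmidt norms lie between $2^{-d}r$ and $2^ddr$. So the singular values of $B/r$ lie between $2^{-O(d^2)}$ and $2^{O(d)}$. Rounding $B/r$ to $O(d^2)$ binary places changes all norms by a factor of at most two. It remains to adjust the radius and clear denominators. □

**Lemma 8.** *Let $B$ be an integer basis with $d'$ rows, let $r\ge1$ be an integer, and let $p\in\{2,4\}$. In polynomial time one can construct $d'$ integer systems $Az\le b$ and a bound $R$ with the following properties.*

1. *If the lattice has a nonzero vector of $l_p$ norm at most $r$, then one of the systems has an integer solution with $\|z\|_\infty\le R$.*
2. *If for one of the systems $Az\le kb$ has an integer solution with $k\ge1$, then the lattice has a nonzero vector of $l_p$ norm at most $2kr(1+\ln d')$.*

*Proof.* The $i$-th system has variables $\zeta$, $\tau_l$ and $y_{jl}$, where $1\le j,l\le d'$. With $v=B\zeta$, its constraints are

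$$v_i\ge1,\qquad y_{jl}\ge0,\qquad \pm v_j\le y_{jl}+\tau_l,\qquad l\tau_l+\sum_jy_{jl}\le\lceil l^{1-1/p}r\rceil .$$

(1) Given a short nonzero vector $v$, choose its sign and the index $i$ so that $v_i\ge1$. Let $\tau_l$ be the $l$-th largest of the numbers $|v_j|$, and let $y_{jl}=\max\{|v_j|-\tau_l,0\}$. The left side of the last constraint is then the sum of the $l$ largest $|v_j|$, so this constraint holds by Hölder's inequality. Cramer's rule gives a bound $R$ of polynomial bit size.

(2) We have $v_i\ge k$, so $v\ne0$. The $l$ largest $|v_j|$ sum to at most $2krl^{1-1/p}$. Hence the $l$-th largest is at most $2krl^{-1/p}$, and $\|v\|_p^p\le(2kr)^p(1+\ln d')$. □

### 4.4 Proof of Theorem 1

Statement 1 is Theorem 2.

For the lower bounds, we first relate undirected and directed instances. Replace each undirected edge by two opposite arcs, and keep the routes. An undirected realization is also a directed one. Conversely, adding the weights of opposite arcs turns a directed realization into an undirected one of at most twice the value. So gaps and ratios change by a factor of at most two.

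**Statement 2.** Apply Theorem 4 with $R=1$ to the equation $(\gamma^2+1)z=1$, written as two inequalities. Here $s=O(\log\gamma)$. There is a real solution, so $\mathrm{LP}\le\Theta$. The equation $(\gamma^2+1)z=k$ has no integer solution for $1\le k\le\gamma^2$, so $\mathrm{OPT}>\gamma\Theta$. The instance has $\gamma\le n\le\gamma^4(\log\gamma)^{O(1)}$ nodes, as required.

**Statements 3 and 4.** Suppose that a randomized polynomial-time algorithm has ratio $n^\kappa$, where $0<\kappa<1/4$. Take an instance of GapSVP$_p$ of rank $d$, with $p\in\{2,4\}$. Lemmas 7 and 8 produce polynomially many systems of size $s\le d^{C}$, where $C$ is an absolute constant. Instances of bounded rank have bounded size after Lemma 7, so we may assume that $d$ is large.

Apply Theorem 4 to each system with

$$\gamma=\big\lceil d^{\,2C\kappa/(1-4\kappa)}\big\rceil .$$

Then

$$n^\kappa\le\gamma^{(1+4\kappa)/2}(\log\gamma)^{O(1)}\le\gamma/2 .$$

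So the algorithm distinguishes $\mathrm{OPT}\le\Theta$ from $\mathrm{OPT}>\gamma\Theta$, whether it works on directed or on undirected graphs. Repetition makes the error probability small for all systems together. By Lemma 8 with $k\le\gamma^2$, we solve $g$-GapSVP$_p$ in randomized polynomial time for

$$g=O\big(d^{\,4C\kappa/(1-4\kappa)}\log d\big).$$

For $p=2$ this contradicts Assumption L, which proves statement 3.

Hair and Sahai [24] proved that $d^{\varepsilon}$-GapSVP$_p$ is NP-hard for every fixed finite $p>2$ and every $0<\varepsilon<\min\{(p-2)/(4p),\,1/8\}$. In particular, $d^{1/9}$-GapSVP$_4$ is NP-hard. Any $\kappa$ with $4C\kappa/(1-4\kappa)<1/9$ therefore proves statement 4. □

## 5 Conclusion

On complete routing tables, requiring integer weights can increase the $l_\infty$ optimum by a factor of $n^{1/4}$, up to polylogarithmic factors, and by no more. Algorithm 1 attains this bound. Under Assumption L, no polynomial-time algorithm achieves a smaller exponent.

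Three questions remain. First, the tight exponent rests on a lattice assumption, while NP $\not\subseteq$ BPP gives only a small exponent here. How large can the latter be made? Second, the reduction is randomized only through the choice of $w_0$. An explicit choice would make it deterministic. Third, the hard instances are far from planar, and the correct exponent for planar networks is not determined by our results.
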